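# A short proof of the minimax rates for KV cache compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-context Transformers save memory by replacing their KV cache with a few weighted tokens. Haverbeck et al. determined the minimax risk of doing so with $K$ tokens. It is a spectral tail of a covariance operator divided by $K$ when the query distribution is known, and the full trace divided by $K$ when it is not. Their query-aware upper bound uses a random rounding walk driven by semidefinite programs, and their lower bounds use a spectral analysis of a coding construction. We reprove the whole characterization, under the same hypotheses, by elementary linear algebra. We delete tokens one at a time and bound the cost of each deletion through the trace of a projection. The resulting upper bound also replaces the spectral analysis and the interpolation step in the lower bounds.

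## 1 Introduction

A Transformer generates each token by attending to a stored list of key–value pairs, its *KV cache*. This list grows with the context, so one would like to replace it by a short one that answers future queries in nearly the same way.

Haverbeck, Amo Alonso, Posada-Moreno, Trimpe and Pavone [1] determined how well this can be done. They attach a covariance operator $\Sigma$ to a cache and a query distribution. With a budget of $K$ tokens, a compressor that knows the query distribution pays only for the eigenvalues of $\Sigma$ beyond the first $K/3$. A compressor that does not know it pays, in general, for all of them.

The proof in [1] takes considerable machinery. Its query-aware upper bound splits tokens into light copies, runs Bansal's sub-isotropic rounding walk [2], and analyzes a stopped martingale. Its lower bounds use Hamming codes, two-sided estimates for a Gram operator, and an explicit interpolating summary. This leads to the question we address: *How much of this machinery do the rates need?*

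We show that the elimination procedure behind Carathéodory's theorem is enough, provided each direction is chosen well. If the weights can move in a $d$-dimensional space, then one weight can be driven to zero while the barycenter moves by only $O(1/d)$. We make each move orthogonal to the error accumulated so far. The squared errors then add up to a tail of $\sum d^{-2}$, which gives the factor $1/K$.

We make three contributions. **(1)** We prove the query-aware upper bound from a one-line trace inequality, without random walks, semidefinite programs or token splitting. **(2)** The same argument strengthens the underlying Hilbert space theorem: it is deterministic, needs only a first moment, and has the optimal leading constant. **(3)** We obtain both lower bounds from a volume argument, a pigeonhole count and the upper bound itself. The only quoted result is the variational formula for sums of eigenvalues, stated as (2) below.

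## 2 Related work

Attention can be approximated uniformly over queries when keys and queries have small norm [3, 4]. The distribution-dependent rates studied here are due to [1]. We keep their framework and several of their ideas: the reduction to barycenters, exact preservation of the leading eigenspace, the lookup cache with its pigeonhole count, and dilution by the zero query. The query-agnostic upper bound is Maurey's sampling argument [5], as it is in [1].

Sparse approximation of a barycenter is also studied as positive kernel quadrature. Hayakawa, Oberhauser and Lyons [6] use Carathéodory elimination to bound the squared error by an eigenvalue tail, without the factor $1/K$. We borrow their device of controlling the size of the residual by one more linear constraint. Closest to our balancing theorem is the recent work of Neumayer, Schäfer and Ullrich [7]. Using a deterministic compression step, they bound the squared error by $1/r$ times the tail beyond $r$, with about $2.62r$ nodes, on general measure spaces. For finitely supported measures, Theorem 4.5 needs $2r+3$ nodes. This comparison rests on the results stated in their introduction; we have not compared their compression proof with ours.

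The tools in our elimination step are classical. Lemma 4.4 is a trace-duality estimate of the kind used for $s$-numbers [8]. It extends the inequality between the inradius and the circumradius of a simplex [9]. Moving along directions of small stretch while controlling the cross term is familiar from $\ell_2$ discrepancy [10]. Our contribution is the combination of these tools into a short proof.

## 3 Problem setup

We recall the model of [1].

### 3.1 Caches as probability measures

Keys, queries and values lie in sets $\mathcal K,\mathcal Q\subseteq\mathbb R^{d_k}$ and $\mathcal V\subseteq\mathbb R^{d_v}$, and every value has norm at most $V>0$. Put $\mathcal X=\mathcal K\times\mathcal V$. A *context* is a finitely supported probability measure $P=\sum_{i=1}^n p_i\delta_{(k_i,v_i)}$ on $\mathcal X$, with all $p_i>0$. For $\kappa(q,k)=\exp(-\|q-k\|^2/(2\sqrt{d_k}))$, define

$$
a_i(q)=\frac{\kappa(q,k_i)}{\sum_j p_j\kappa(q,k_j)},\qquad
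\operatorname{Att}(q\mid P)=\sum_i p_i\,a_i(q)\,v_i .
$$

Ordinary softmax attention on the cache $(k_i,v_i)_{i\le n}$ corresponds to $p_i\propto\exp(\|k_i\|^2/(2\sqrt{d_k}))$. We write $\mathcal P_n^\star(\mathcal X)$ for the contexts that arise in this way, and $\mathcal P_K(\mathcal X)$ for all contexts with at most $K$ atoms. Under a query distribution $\nu$ on $\mathcal Q$, a summary $\hat P\in\mathcal P_K(\mathcal X)$ has error

$$
\mathcal E_{P,\nu}(\hat P)=\mathbb E_{q\sim\nu}\bigl\|\operatorname{Att}(q\mid P)-\operatorname{Att}(q\mid\hat P)\bigr\|^2 .
$$

The atoms of $\hat P$ need not be atoms of $P$.

### 3.2 Measuring compressibility by a covariance

The *response profile* of token $i$ is the function

$$
\Gamma_i(q)=\Bigl(a_i(q)\bigl(v_i-\operatorname{Att}(q\mid P)\bigr),\;V\bigl(a_i(q)-1\bigr)\Bigr).
$$

It is bounded because $a_i\le 1/p_i$, so it belongs to $\mathcal H_\nu=L_2(\nu;\mathbb R^{d_v}\oplus\mathbb R)$. The *response covariance* is the operator $\Sigma_{P,\nu}=\sum_i p_i\,\Gamma_i\otimes\Gamma_i$ on $\mathcal H_\nu$. The definitions give

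$$
\sum_i p_i\Gamma_i=0,\qquad
\operatorname{tr}\Sigma_{P,\nu}=\mathbb E_{q\sim\nu}\sum_i p_i\|\Gamma_i(q)\|^2. \tag{1}
$$

Both the error and the trace are affine in $\nu$.

For a positive operator of finite rank with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\operatorname{tail}_r=\sum_{j>r}\lambda_j$. Ky Fan's formula [11], which expresses the optimality of principal components, states that

$$
\operatorname{tail}_r\Bigl(\sum_i p_i\,x_i\otimes x_i\Bigr)=\min_{\dim U\le r}\ \sum_i p_i\operatorname{dist}(x_i,U)^2, \tag{2}
$$

where $U$ ranges over linear subspaces.

### 3.3 Compressors and their risk

A *query-aware compressor* maps $(P,\nu)$ and a random seed to an element of $\mathcal P_K(\mathcal X)$. It is *query-agnostic* if its output does not depend on $\nu$. For a family $\mathcal F$ of pairs $(P,\nu)$, the minimax risks $\mathfrak R_K^{\rm aw}(\mathcal F)$ and $\mathfrak R_K^{\rm ag}(\mathcal F)$ are

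$$
\inf_A\ \sup_{(P,\nu)\in\mathcal F}\ \mathbb E\,\mathcal E_{P,\nu}\bigl(A(P,\nu)\bigr),
$$

with $A$ ranging over the respective class and the expectation taken over the seed.

## 4 Minimax rates by token elimination

The lower bounds need enough room for a query to single out one token. We use the assumption of [1] unchanged. Here $\mathsf B_d(\rho)$ is the closed ball of radius $\rho$ about the origin of $\mathbb R^d$, and $\log$ is the natural logarithm.

**Assumption 4.1.** We have $\mathcal K\cap\mathcal Q\supseteq\mathsf B_{d_k}\bigl(8d_k^{1/4}\sqrt{\log K}\bigr)$, $\;d_k,d_v\ge10\log K$, and $\mathcal V=\mathsf B_{d_v}(V)$.

The following theorem is the minimax characterization of [1, Sections 4.2 and 4.3], with explicit constants.

**Theorem 4.2 (Minimax rates).** *For every family $\mathcal F$:*

**(i)** *If $K\ge7$, then $\displaystyle\mathfrak R_K^{\rm aw}(\mathcal F)\le\frac{20}{K}\sup_{(P,\nu)\in\mathcal F}\operatorname{tail}_{K/3}(\Sigma_{P,\nu})$.*

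**(ii)** *If $K\ge1$, then $\displaystyle\mathfrak R_K^{\rm ag}(\mathcal F)\le\frac{5}{K}\sup_{(P,\nu)\in\mathcal F}\operatorname{tr}\Sigma_{P,\nu}$.*

*Now let $K\ge50$ and suppose that Assumption 4.1 holds.*

**(iii)** *For each $R\in[0,V^2K]$ there is a family $\mathcal F$ with contexts in $\mathcal P^\star_{2K}(\mathcal X)$ such that*

$$
10^{-5}R\le\operatorname{tail}_{K/3}(\Sigma_{P,\nu})\le10R\ \text{ on }\mathcal F,\qquad
\mathfrak R_K^{\rm aw}(\mathcal F)\ge\frac{R}{5000K}.
$$

**(iv)** *For each $T\in[V^2,V^2K]$ there is a family $\mathcal F$ with contexts in $\mathcal P^\star_{2K}(\mathcal X)$ such that*

$$
\frac T2\le\operatorname{tr}\Sigma_{P,\nu}\le11T\ \text{ on }\mathcal F,\qquad
\mathfrak R_K^{\rm ag}(\mathcal F)\ge\frac{T}{5000K},\qquad
\mathfrak R_K^{\rm aw}(\mathcal F)=0.
$$

We state the ingredients below. Appendices A and B contain the complete proofs.

### 4.1 A barycenter controls the attention error

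The first ingredient is the reduction of [1], with the constant 5 in place of 16.

**Proposition 4.3.** *Let $w$ be a probability vector on the atoms of $P$, and let $\hat P=\sum_i w_i\delta_{(k_i,v_i)}$. Then*

$$
\mathcal E_{P,\nu}(\hat P)\le5\,\Bigl\|\sum_i w_i\Gamma_i\Bigr\|_{\mathcal H_\nu}^2 .
$$

The upper bounds therefore ask for sparse weights with a small barycenter.

### 4.2 Deleting one token is cheap

Carathéodory's argument deletes an atom by moving the weights in a direction that leaves the barycenter fixed. Such a direction may not exist. The next lemma shows that every large space of directions contains one that is almost as good.

**Lemma 4.4 (One deletion).** *Let $y_1,\dots,y_s$ lie in a real Hilbert space, let $w_1,\dots,w_s>0$, and let $Z\subseteq\mathbb R^s$ be a subspace of dimension $d\ge1$. There is $h\in Z$ such that $w+h$ is nonnegative, has a zero coordinate, and*

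$$
\Bigl\|\sum_i h_iy_i\Bigr\|\le\frac1d\sum_i w_i\|y_i\| .
$$

Repeating this step gives the balancing theorem.

**Theorem 4.5 (Sparse balancing).** *Let $x_1,\dots,x_n$ lie in a real Hilbert space, and let $p$ be a probability vector with $\sum_i p_ix_i=0$. Let $r\ge0$ and $K\ge r+3$ be integers, and let $U$ be a subspace of dimension at most $r$. There is a probability vector $w$ with at most $K$ nonzero entries, supported in the support of $p$, such that*

$$
\sum_i w_ix_i\in U^\perp,\qquad
\Bigl\|\sum_i w_ix_i\Bigr\|^2\le\frac{\bigl(\sum_i p_i\operatorname{dist}(x_i,U)\bigr)^2}{K-r-5/2}.
$$

Taking $U$ to be a leading eigenspace yields the Hilbert space theorem of [1, Section 4.2].

**Corollary 4.6.** *Let $x_i$ and $p$ be as above, let $\Sigma=\sum_i p_i\,x_i\otimes x_i$, and let $K\ge7$. Some probability vector $w$, supported on at most $K$ points of the support of $p$, satisfies $\|\sum_i w_ix_i\|^2\le4\operatorname{tail}_{K/3}(\Sigma)/K$.*

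Theorem 4.5 also contains the version for arbitrary subspaces in [1, Appendix A]. With $K=m+2r+2$ and $m\ge1$, our bound is at most $\frac2m\sum_i p_i\operatorname{dist}(x_i,U)^2$, where [1] has the factor $\frac{20}{9m}$.

### 4.3 One cache gives both lower bounds

Both lower bounds use a cache in which each key retrieves its own value. We need only the following properties.

**Lemma 4.7 (Lookup cache).** *Let $K\ge50$ and $N=2K$, and suppose that Assumption 4.1 holds. There is a cache $(k_i,v_i)_{i\le N}$ whose keys lie in $\mathcal K\cap\mathcal Q$ and have a common positive norm, and whose values span a space of dimension at most $K/3$. Its context $P\in\mathcal P_N^\star(\mathcal X)$ is uniform and satisfies:*

**(a)** *$\frac1N\sum_i\mathcal E_{P,\delta_{k_i}}(\hat P)\ge V^2/5000$ for every $\hat P\in\mathcal P_K(\mathcal X)$.*

**(b)** *$\operatorname{tr}\Sigma_{P,\delta_0}\le V^2$, and $V^2K/2\le\operatorname{tr}\Sigma_{P,\delta_{k_i}}\le10V^2K$ for every $i$.*

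No estimate of individual eigenvalues is needed. By Theorem 4.2(i), a cache that is hard to compress must have a large spectral tail. Likewise, the exact compression in part (iv) follows from Theorem 4.5 when $U$ contains all the response profiles.

## 5 Conclusion

The minimax rates for KV cache compression follow from a trace inequality, Pythagoras' theorem, independent sampling and a packing of the sphere. The query-aware rate is attained by deleting tokens deterministically, one step at a time. We do not address the separate streaming guarantees of [1, Section 5], which require unbiased random summaries.

## A Sparse balancing by elimination

This appendix proves the results of Section 4.2. Given vectors $y_i$, we write $Yh=\sum_i h_iy_i$.

### A.1 A single deletion

*Proof of Lemma 4.4.* Equip $\mathbb R^s$ with the norm $|h|_w=\max_i|h_i|/w_i$. Let $h$ minimize $\|Yh\|$ on the compact set $\{h\in Z:|h|_w=1\}$, and call the minimum $\rho$. Then $w+h\ge0$. After replacing $h$ by $-h$ if necessary, some coordinate of $w+h$ is zero.

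It remains to bound $\rho$, and we may assume $\rho>0$. By homogeneity, $\rho|g|_w\le\|Yg\|$ for all $g\in Z$, so $Y$ is injective on $Z$. Let $\Pi$ be the orthogonal projection onto $Y(Z)$, and define

$$
M=(Y|_Z)^{-1}\,\Pi\,Y:\ \mathbb R^s\to\mathbb R^s .
$$

This map takes values in $Z$ and fixes $Z$ pointwise, so $\operatorname{tr}M=d$. Its $i$-th column $Me_i$ lies in $Z$, and therefore

$$
\rho\,M_{ii}\ \le\ \rho\,w_i\,|Me_i|_w\ \le\ w_i\|YMe_i\|\ =\ w_i\|\Pi y_i\|\ \le\ w_i\|y_i\|. \tag{3}
$$

Summing over $i$ gives $\rho d\le\sum_i w_i\|y_i\|$. ∎

### A.2 Repeated deletion

*Proof of Theorem 4.5.* Write $x_i=u_i+y_i$ with $u_i\in U$ and $y_i\in U^\perp$, and put $L=\sum_i p_i\|y_i\|$. We start from $w=p$, where $Yw=0$. We maintain a nonnegative vector $w$ with

$$
\sum_i w_i=1,\qquad \sum_i w_iu_i=0,\qquad \sum_i w_i\|y_i\|=L. \tag{4}
$$

Suppose that $w$ has $s>K$ nonzero entries. Let $Z$ consist of the vectors $h$ supported on these entries that satisfy

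$$
\sum_i h_i=0,\qquad \sum_i h_iu_i=0,\qquad \sum_i h_i\|y_i\|=0,\qquad \langle Yh,Yw\rangle=0 .
$$

These are at most $r+3$ scalar equations, so $\dim Z\ge s-r-3\ge1$. Take $h\in Z$ from Lemma 4.4 and replace $w$ by $w+h$. The support shrinks, and the first three conditions preserve (4). The fourth gives

$$
\|Y(w+h)\|^2=\|Yw\|^2+\|Yh\|^2\le\|Yw\|^2+\frac{L^2}{(s-r-3)^2}.
$$

Repeat until at most $K$ entries are nonzero. Each support size $s>K$ occurs at most once. Since $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$, the final weights satisfy

$$
\|Yw\|^2\le L^2\sum_{j\ge K-r-2}\frac1{j^2}\le\frac{L^2}{K-r-5/2}.
$$

By (4), we have $\sum_i w_ix_i=Yw\in U^\perp$. ∎

*Proof of Corollary 4.6.* Take $r=\lfloor K/3\rfloor$, and let $U$ attain the minimum in (2). By Cauchy–Schwarz, the numerator in Theorem 4.5 is at most $\operatorname{tail}_{K/3}(\Sigma)$. For $K\ge7$, we have $K\ge r+3$ and $K-r-\frac52\ge\frac{2K}3-\frac52\ge\frac K4$. ∎

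The next two remarks are not used in the proofs.

**Remark A.1 (Computation).** The minimization in Lemma 4.4 can be avoided. If $Y|_Z$ has a nontrivial kernel, use a kernel vector. Otherwise, (3) involves only the columns of $M$, so the best nonzero column, suitably rescaled, meets the bound. Each deletion thus requires only solving linear systems.

**Remark A.2 (Sharpness).** The denominator in Theorem 4.5 cannot be raised above $K-r$. Take $p$ uniform, $x_i=e_i-p\in\mathbb R^n$, and $U=\operatorname{span}(e_1,\dots,e_r)$. The numerator is at most 1. The condition $w-p\in U^\perp$ forces $w_i=1/n$ for $i\le r$. Hence $\|w-p\|^2\ge(1-r/n)^2/(K-r)-1/n$, and the right side tends to $1/(K-r)$ as $n\to\infty$.

## B Proof of the minimax rates

### B.1 Upper bounds

*Proof of Proposition 4.3.* Fix $q$. Write $\sum_i w_i\Gamma_i(q)=(b,Vt)$ and $\Delta=\operatorname{Att}(q\mid\hat P)-\operatorname{Att}(q\mid P)$. We have

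$$
\sum_i w_ia_i(q)=1+t,\qquad \sum_i w_ia_i(q)v_i=(1+t)\operatorname{Att}(q\mid\hat P),
$$

so $b=(1+t)\Delta$. Attention outputs are convex combinations of values, which gives $\|\Delta\|\le2V$. Therefore

$$
\|\Delta\|=\|b-t\Delta\|\le\|b\|+2V|t|\le\sqrt5\,\|(b,Vt)\|.
$$

Square this inequality and integrate against $\nu$. ∎

*Proof of Theorem 4.2(i).* By (1), Corollary 4.6 applies to $x_i=\Gamma_i\in\mathcal H_\nu$. Let the compressor output the resulting reweighting of $P$, and apply Proposition 4.3. ∎

*Proof of Theorem 4.2(ii).* Draw $K$ indices independently from $p$, and let $w$ be their empirical distribution. This does not use $\nu$. By (1), the vector $\sum_i w_i\Gamma_i$ is an average of $K$ independent centered vectors, each with mean squared norm $\operatorname{tr}\Sigma_{P,\nu}$. Its mean squared norm is thus $\operatorname{tr}\Sigma_{P,\nu}/K$. Apply Proposition 4.3. ∎

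### B.2 The lookup cache

*Proof of Lemma 4.7.* Let $D=\lceil\log_2K\rceil+2$. For $K\ge50$ we have $D\le\min\{K/3,\,10\log K\}$, so we may regard $\mathbb R^D$ as a subspace of both $\mathbb R^{d_k}$ and $\mathbb R^{d_v}$.

By volume, fewer than $2^{D-1}$ balls of radius $\frac12$ cannot cover the unit ball of $\mathbb R^{D-1}$. Since $N\le2^{D-1}$, we can greedily choose points $\xi_1,\dots,\xi_N$ in that ball at mutual distance at least $\frac12$. The unit vectors $u_i=\bigl(\xi_i,\sqrt{1-\|\xi_i\|^2}\bigr)\in\mathbb R^D$ are then also at mutual distance at least $\frac12$. Set

$$
k_i=8d_k^{1/4}\sqrt{\log K}\;u_i,\qquad v_i=Vu_i .
$$

Assumption 4.1 gives $k_i\in\mathcal K\cap\mathcal Q$ and $v_i\in\mathcal V$. The keys have equal norms, so the context $P$ of this cache is uniform.

We have $\kappa(k_i,k_i)=1$, and $\kappa(k_i,k_j)=K^{-32\|u_i-u_j\|^2}\le K^{-8}$ for $j\ne i$. At the query $k_i$, the other tokens therefore receive total attention weight at most $2K^{-7}\le0.005$. It follows that

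$$
a_i(k_i)\ge0.995N\ge K+1,\qquad \langle\operatorname{Att}(k_i\mid P),u_i\rangle\ge0.99V. \tag{5}
$$

**(a)** Say that a value $v\in\mathcal V$ *serves* $i$ if $\langle v,u_i\rangle>0.97V$. For $i\ne j$ we have $\|u_i+u_j\|\le\sqrt{15/4}<1.94$, so no value serves two indices. A summary $\hat P\in\mathcal P_K(\mathcal X)$ has at most $K$ values, and hence leaves at least $N/2$ indices unserved.

For an unserved index $i$, convexity gives $\langle\operatorname{Att}(k_i\mid\hat P),u_i\rangle\le0.97V$. By (5), we get $\mathcal E_{P,\delta_{k_i}}(\hat P)\ge(V/50)^2$. Averaging over $i$ proves (a).

**(b)** For any query $q$, equation (1) reads

$$
\operatorname{tr}\Sigma_{P,\delta_q}=\frac1N\sum_j\Bigl[a_j(q)^2\,\|v_j-\operatorname{Att}(q\mid P)\|^2+V^2\bigl(a_j(q)-1\bigr)^2\Bigr].
$$

The numbers $a_j(q)$ lie in $[0,N]$ and have mean 1, so their second moment and their variance are at most $N$. The trace is thus at most $4V^2N+V^2N=10V^2K$.

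At $q=k_i$, the term $j=i$ contributes at least $V^2K^2/N=V^2K/2$, by (5). At $q=0$, every $a_j(0)$ equals 1. The trace is then the variance of the values, which is at most $V^2$. ∎

### B.3 Lower bounds

Let $P$ be the context of Lemma 4.7, and let $W$ be the span of its values, so that $\dim W\le K/3$. For $\theta\in[0,1]$, define

$$
\nu_i=\theta\,\delta_{k_i}+(1-\theta)\,\delta_0,\qquad \bar\nu=\frac1N\sum_i\nu_i .
$$

Lemma 4.7(a) shows that every $\hat P\in\mathcal P_K(\mathcal X)$ satisfies

$$
\mathcal E_{P,\bar\nu}(\hat P)=\frac1N\sum_i\mathcal E_{P,\nu_i}(\hat P)\ge\frac{\theta V^2}{5000}. \tag{6}
$$

*Proof of Theorem 4.2(iii).* Take $\theta=R/(V^2K)$ and $\mathcal F=\{(P,\bar\nu)\}$. Inequality (6) and part (i) give

$$
\frac{R}{5000K}\le\mathfrak R_K^{\rm aw}(\mathcal F)\le\frac{20}K\operatorname{tail}_{K/3}(\Sigma_{P,\bar\nu}).
$$

This proves both the risk bound and the lower bound on the tail.

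For the upper bound on the tail, let $U\subseteq\mathcal H_{\bar\nu}$ consist of the functions $q\mapsto\mathbf 1_{\{q=0\}}(v,0)$ with $v\in W$. Then $\dim U\le K/3$. Since $a_j(0)=1$, the function $\mathbf 1_{\{q=0\}}\Gamma_j$ belongs to $U$. By (2) and Lemma 4.7(b),

$$
\operatorname{tail}_{K/3}(\Sigma_{P,\bar\nu})
\le\frac1N\sum_j\bigl\|\mathbf 1_{\{q\ne0\}}\Gamma_j\bigr\|_{\mathcal H_{\bar\nu}}^2
=\frac\theta N\sum_i\operatorname{tr}\Sigma_{P,\delta_{k_i}}\le10R .
$$

∎

*Proof of Theorem 4.2(iv).* Take $\theta=T/(V^2K)$ and $\mathcal F=\{(P,\nu_i):i\le N\}$. The trace is affine in the query distribution, so Lemma 4.7(b) gives

$$
T/2\le\operatorname{tr}\Sigma_{P,\nu_i}\le10T+V^2\le11T .
$$

A query-agnostic compressor returns the same random summary for every $\nu_i$. Taking expectations in (6) shows that its expected error is at least $T/(5000K)$ for some $i$.

Finally, each $\nu_i$ is supported on at most two queries, and every profile $\Gamma_j$ takes values in $W\oplus\mathbb R$. The profiles therefore span a subspace $U\subseteq\mathcal H_{\nu_i}$ of dimension at most $2(K/3+1)\le K-3$. With this $U$, Theorem 4.5 gives a probability vector $w$ with at most $K$ nonzero entries and $\sum_j w_j\Gamma_j=0$. By Proposition 4.3, the corresponding summary has zero error under $\nu_i$. Hence $\mathfrak R_K^{\rm aw}(\mathcal F)=0$. ∎
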